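# Can One Set of Weights Serve Every Loop Schedule? Simultaneous Storage–Computation Frontiers for Looped Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped ReLU network with $J$ stored modules and $T$ calls approximates Lipschitz functions on $[0,1]^d$ at the optimal order $(JT)^{-1/d}$. For a prescribed call sequence the order is $W^{-1/d}$, where $W$ is the area under its access curve. The known constructions need new weights whenever the budgets or the sequence change. We first prove a *simultaneous frontier*: for every smoothness $s>0$, one set of weights attains $(JT)^{-s/d}$ for all budgets and all frontier-retaining sequences. The same weights attain $W^{-s/d}$ at every step of any one infinite sequence chosen in advance. We then determine the *price of not knowing the sequence*. With bounded states and bounded fitted coefficients, no single fit attains $W^{-s/d}$ on all sequences in the worst case. On sequences with at most $J$ modules, the effective budget is of exact order $W/\log\log J$ for nonintegral $s$, and $W/\log\log\log J$ for Lipschitz targets with $d\ge3$. Both orders follow from a characterization of the attainable rates among all symmetric norms of the access profile.

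## 1 Introduction

Looped models are attractive partly because their computation can be chosen after training. A user may run more iterations, load fewer blocks, or spend the iterations on different blocks. The existing storage–computation theory does not cover this freedom.

Anonymous (2026) proved the frontier $(JT)^{-1/d}$ for Lipschitz targets. For a prescribed sequence, that paper placed the error between $W^{-1/d}$ and $H^{-1/d}$, where $H$ is the largest rectangle under the access curve. Liang & Chen (2026) obtained the matching order $W^{-1/d}$. In both works the network is designed and fitted for one sequence. We ask two questions: *can one fit attain the whole frontier, and how much accuracy is lost when the sequence is revealed only at run time?*

▷ **One fit attains the whole frontier.** Every target of smoothness $s$ has a single fit with error $O(H^{-s/d})$ on every call sequence. The fit can also be made optimal, with error $O(W^{-s/d})$, on all prefixes of a nominated infinite sequence. The modules have width $O(d)$ and constant depth, and the error constant for Lipschitz targets remains $C\sqrt d$.

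▷ **The exact price of an unknown sequence.** The quantities $H$ and $W$ are, up to constants, the $\ell^\infty$ and $\ell^1$ norms of one vector. A single fit attains the rate given by its $\ell^p$ norm for any chosen $p>1$. For normalized networks this fails at $p=1$. We find the optimal constant, up to a fixed factor, for every symmetric norm when $s$ is nonintegral, and for Lipschitz targets when $d\ge3$.

## 2 Background and Related Work

### 2.1 Changing the computation of a fitted network

Elastic looped language models are trained to work at several depths (Jeddi et al., 2026; Ladhak et al., 2026). Classical optimal rates instead refit the network for each budget (Yarotsky, 2018; Zhang et al., 2023). Abadie et al. (2026) proved convergence of a fixed recurrence on an interval. Huang et al. (2026) obtained the sharp rate $T^{-s/d}$ at all times with one recurrent layer, also on Sobolev and Besov balls. Thus the $J=1$ rate in Theorem 1 is theirs. With several modules, the times of first access vary as well as the stopping time.

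Table 1: What one fitted network is guaranteed to do. Constants are omitted.

| Work | Target | One fit serves | Error |
|---|---|---|---|
| Anonymous (2026) | Lipschitz | one sequence | $H^{-1/d}$ |
| Liang & Chen (2026) | Lipschitz | one sequence | $W^{-1/d}$ |
| Huang et al. (2026) | Hölder, Sobolev, Besov | all $T$, with $J=1$ | $T^{-s/d}$ |
| Theorem 1 | Hölder, all $s>0$ | all $J$, $T$ and sequences | $H^{-s/d}$; $W^{-s/d}$ along a nominated sequence |
| Theorem 2 | Hölder, all $s>0$ | all $J$, $T$ and sequences | $\lVert V\rVert_p^{-s/d}$ for any $p>1$ |

### 2.2 Coding and multiscale tools

Our erasure-coding scheme follows priority encoding transmission (Albanese et al., 1996). The entropy induction in Lemma 9 is a dyadic form of the converse argument in that work and in multilevel diversity coding (Roche et al., 1997). Polynomial increment codes go back to Kolmogorov & Tikhomirov (1959), and pruned tree codes appear in Cohen et al. (2001). For Lipschitz targets we use the square estimate of Dorronsoro (1985). Huang et al. (2026, Corollary 7) also use multiscale bumps and treat integral smoothness separately, to find individually hard targets.

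We simulate stacks as in Siegelmann & Sontag (1995). Grid boundaries are handled by the simultaneous shifts and median of Anonymous (2026), which build on Lu et al. (2021). The new steps are a code that any access curve can read within its own call budget, and the reduction of the converse to multilevel coding.

## 3 Looped Networks with a Single Fit

**Designs and fits.** A *design* $\mathcal A$ consists of an affine input map $A_{\rm in}$, ReLU modules $G_1,G_2,\dots$ on $\mathbb R^D$, and a ReLU readout $R_{\rm out}$. All components obey one size bound. Each has at most $q$ fitted coefficients, and its other coefficients are fixed reals. A *fit* $\theta$ assigns all fitted coefficients.

A design is *normalized* if its fitted coefficients range over $[0,1]$ and, for all their values, $A_{\rm in}$ maps $[0,1]^d$ into $[0,1]^D$ and every module preserves $[0,1]^D$. Fixed coefficients are unrestricted. The decoder of Anonymous (2026) has these boundedness properties.

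**Call sequences.** A call sequence $\sigma=(\sigma_1,\dots,\sigma_T)$ introduces modules in the order $G_1,G_2,\dots$ and is otherwise arbitrary. Thus $\sigma_t\le n_{t-1}+1$, where $n_0=0$ and $n_t=\max_{u\le t}\sigma_u$. It uses only the first $J=n_T$ modules and computes
$$\Phi^\sigma_\theta=R_{\rm out}\circ G_{\sigma_T}\circ\cdots\circ G_{\sigma_1}\circ A_{\rm in}.$$
Following Anonymous (2026), put
$$W(\sigma)=\sum_{t\le T}n_t,\qquad H(\sigma)=\max_{t\le T}n_t(T-t+1).$$
Since $n_t$ increases by at most one per call,
$$T\le H\le W\le T^2,\qquad J^2\le4H,\qquad J^2\le2W.\tag{1}$$

**Functions and constants.** For $s>0$ let $r=\lceil s\rceil-1$. The class $\mathcal H^s_d$ consists of all $f\in C^r([0,1]^d)$ with
$$\|D^if(x)\|\le1\quad(0\le i\le r),\qquad \|D^rf(x)-D^rf(y)\|\le\|x-y\|_2^{s-r},$$
in Euclidean operator norms. At $s=1$ this is the bounded unit-Lipschitz class. Logarithms have base two, and $\rho$ denotes ReLU. Constants depend only on their subscripts and may change between occurrences.

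## 4 The Simultaneous Approximation Frontier

**Theorem 1 (One fit for all budgets and call orders).** *For every $s>0$ and $d\ge1$ there is a normalized design $\mathcal A_*$ with the following property. For every $f\in\mathcal H^s_d$ and every infinite call sequence $\sigma^*$, one fit $\theta$ satisfies both*
$$\|f-\Phi^\sigma_\theta\|_\infty\le C_sd^{s/2}H(\sigma)^{-s/d}\quad\text{for every call sequence }\sigma,\tag{2}$$
$$\|f-\Phi^\sigma_\theta\|_\infty\le C_sd^{s/2}W(\sigma)^{-s/d}\quad\text{for every prefix }\sigma\text{ of }\sigma^*.\tag{3}$$
*Each module has state dimension and width $O_s(d)$, depth $O_s(1)$, and $O_s(d^2)$ parameters, of which $8d+1$ biases are fitted. The input and output maps are fixed and have $O_s(d^2\log^2(d+1))$ parameters.*

**Optimality.** For any design and any one sequence, the threshold class has VC dimension $O(W(\sigma))$, with a constant depending on the size bound (Anonymous, 2026, Lemma 14). Signed smooth bumps of height proportional to $n^{-s}$ in $n^d$ cells then force worst-case error $\gtrsim W^{-s/d}\ge(JT)^{-s/d}$. So refitting cannot improve the order in (3), nor the order in (2) when $H\asymp JT$.

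**Relation to the refitted frontier.** Balanced grouped calls, repeated cycles and an initial full pass all have $H\asymp JT$. One fit therefore attains $(JT)^{-s/d}$ for all three, at every $1\le J\le T$. Choosing $\sigma^*$ to extend a given sequence recovers the rate of Liang & Chen (2026), with constant $C\sqrt d$, and extends it to all $s$.

### 4.1 Proof scheme

(i) *Encode locally.* At each resolution, divide the domain into patches whose descriptions have polylogarithmic length (Appendix A).

(ii) *Spread the descriptions.* Group the modules dyadically. Their fitted biases hold infinite tapes, and each input selects one tape per group. A *tile* consists of one section from each tape of a group. Patch descriptions are erasure-coded across tiles, so any sufficiently large collection of packets recovers them.

(iii) *Read whatever the sequence permits.* Every call advances along the latest tape and works on the finest description received so far (Appendix B). The tiles read have total area of order $W$, and the largest has area of order $H$. The bounds follow by deciding how each tile is divided among resolutions (Appendix C).

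## 5 How an Unknown Sequence Affects Approximation

Can (3) hold for every sequence at once? Call $\{t:2^a\le n_t<2^{a+1}\}$ *strip $a$*, and define the *access profile* $V(\sigma)=(V_a)_{a\ge0}$ by
$$V_a=\sum_{t\text{ in strip }a}n_t.$$
Then $\|V\|_1=W$ and $H/4\le\|V\|_\infty\le2H$ (Appendix C.1).

A *symmetric norm* is a norm on finitely supported sequences that is invariant under permutations and sign changes and gives coordinate vectors norm one. It is monotone in the absolute values and lies between $\ell^\infty$ and $\ell^1$. Let $\mathbf 1_n$ be a vector of $n$ ones, and set
$$\omega_i=2^{-i}\|\mathbf 1_{2^i}\|,\qquad S_1=\sum_{i\ge0}\omega_i,\qquad S_2=\sup_{i\ge0}\omega_i\log(i+2).$$
We have $\omega_0=1$, $\omega_i/2\le\omega_{i+1}\le\omega_i$, and $1\le S_2\le S_1\le\infty$.

The *overhead* $\Gamma_{\mathcal A}$ of a design for this norm is the infimum of those $\Gamma$ for which every $f\in\mathcal H^s_d$ has one fit with
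$$\|f-\Phi^\sigma_\theta\|_\infty\le\big(\|V(\sigma)\|/\Gamma\big)^{-s/d}\quad\text{for all }\sigma.\tag{4}$$

**Theorem 2 (Rates attainable by one fit).** *Let $\mathcal A$ be any normalized design. There is $c_{\mathcal A}>0$, depending only on $s,d,q$ and the Lipschitz bound of $G_1$, such that the following hold for every symmetric norm.*

1. *For all $s$ and $d$, we have $\Gamma_{\mathcal A_*}\le C_{s,d}S_1$ and $\Gamma_{\mathcal A}\ge c_{\mathcal A}S_2$.*
2. *If $s$ is not an integer, then $\Gamma_{\mathcal A}\ge c_{\mathcal A}S_1$.*
3. *If $s=1$ and $d\ge3$, then $\Gamma_{\mathcal A_*}\le C_dS_2$.*

**Which rates are attainable?** For $\ell^p$ we have $\omega_i=2^{-i(1-1/p)}$. Hence, for all $s$ and $d$, every $p>1$ is attainable and $p=1$ is not. In the two sharp cases, a normalized design with finite overhead exists exactly when
$$\sum_{n\ge1}\frac{\|\mathbf 1_n\|}{n^2}<\infty\quad(s\notin\mathbb N),\qquad\quad \|\mathbf 1_n\|=O\Big(\frac n{\log\log n}\Big)\quad(s=1,\ d\ge3).$$

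**Why Lipschitz targets are different.** A function of nonintegral smoothness can be rough everywhere at every scale. A Lipschitz function is nearly affine at most places and scales. Its descriptions at many resolutions can therefore share a tile more economically.

### 5.1 Proof scheme

**Upper bound.** A tile helps each resolution in proportion to $\omega_i$, where $i$ measures how much larger the full description is than the tile. The total demand on a tile is of order $S_1$. For Lipschitz targets with $d\ge3$, pruning reduces it to order $S_2$ (Appendices A.2 and C.3).

**Lower bound.** A module first visited $R$ calls before the end reveals only about $R$ digits of its parameters. An adversary may choose which strips are long. Any $2^i$ long strips must reveal a correspondingly finer description of the target, and an entropy inequality adds these demands over $i$ (Appendix D).

## 6 Extension to Finitely Many Modules

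Let $\Gamma_{\mathcal A}(J)$ be the overhead for $\|V\|_1=W$ when (4) is required only for sequences using at most $J$ modules.

**Corollary 3 (Price of not knowing the sequence).** *Put $\phi(J)=\log\log J$ if $s\notin\mathbb N$, and $\phi(J)=\log\log\log J$ if $s=1$ and $d\ge3$. For all $J\ge J_0(d)$ and every normalized design $\mathcal A$,*
$$\Gamma_{\mathcal A_*}(J)\le C_{s,d}\,\phi(J),\qquad \Gamma_{\mathcal A}(J)\ge c_{\mathcal A}\,\phi(J).$$

The design may vary with $J$, provided $q$ and the Lipschitz bound of $G_1$ stay bounded. The proof is in Appendix D.3.

## 7 Discussion

Refitting is unnecessary anywhere on the storage–computation frontier. It can improve the order only for sequences whose area is spread over many strips, and the gain is at most a power of an iterated logarithm of $J$.

**Limitations and future work.** The results use exact arithmetic and say nothing about training. Constants in the module size are not optimized. The order in which new modules are introduced is fixed. This is only a relabelling when refitting is allowed, but it is an assumption for a single fit. The lower bounds in Theorem 2 require normalization, and we do not know whether they hold with unbounded states. For Lipschitz targets with $d\le2$, and for integers $s\ge2$, we only locate the overhead between $S_2$ and $S_1$.

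## References

V. Abadie, C. Hutter, and H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.

A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory*, 42, 1996.

Anonymous. How much can loops replace parameters? Sharp storage–computation frontiers for looped neural networks. Under review, 2026.

A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 11, 2001.

J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95, 1985.

L. Huang, L. Pang, and C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

A. Jeddi, M. Ciccone, and B. Taati. LoopFormer: Elastic-depth looped Transformers for latent reasoning via shortcut modulation. *ICLR*, 2026.

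A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

F. Ladhak et al. One model to loop them all: Elastic latent recurrence for language models. arXiv:2610.12582, 2026.

E. Liang and M. Chen. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. arXiv:2612.29078, 2026.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

T. Orponen. An integralgeometric approach to Dorronsoro estimates. arXiv:1811.01702, 2018.

J. R. Roche, R. W. Yeung, and K. P. Hau. Symmetrical multilevel diversity coding. *IEEE Trans. Inf. Theory*, 43, 1997.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50, 1995.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

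S. Zhang, J. Lu, and H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.

## A Local Descriptions of the Target

### A.1 Addresses and polynomial trees

The *address* of $u\in[0,1)^d$ lists the first binary digits of $u_1,\dots,u_d$, then their second digits, and so on. We identify a finite word $R$ with the *box* of points whose addresses begin with $R$. Its *depth* is its length, and its volume is $|R|=2^{-\operatorname{depth}R}$. Boxes of depth $\ell d$ are the dyadic cubes of level $\ell$.

Put $\mu=8d+1$ and define the shifted inputs
$$u^\iota(x)=\tfrac12\big(x+(\iota/\mu)\mathbf 1_d\big)\in[0,1)^d,\qquad 0\le\iota<\mu.$$
Fix $\iota$. Let $\Omega=u^\iota([0,1]^d)$ and define $g$ on $\Omega$ by $g(u^\iota(x))=f(x)$.

At resolution $k\ge0$ we use one of two trees of dyadic cubes rooted at $[0,1)^d$. Each node $Q$ carries a polynomial $P_Q$ of degree at most $\lfloor s\rfloor$. Write $Q'$ for the parent, with $P_{Q'}=0$ at the root, and $\|\cdot\|_Q$ for the supremum on $Q$.

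**Full tree.** Split a cube if it meets $\Omega$ and has level below $k$. Let $P_Q$ be the degree-$r$ Taylor polynomial of $g$ at a point of $Q\cap\Omega$. If there is no such point, let $P_Q=P_{Q'}$.

**Pruned tree ($s=1$, $d\ge3$).** Extend $g$ to a $2$-Lipschitz function on $\mathbb R^d$ by projecting onto $\Omega$. Let $P_Q$ be a best uniform affine approximation on $Q$. Its error $E(Q)$ is at most $\sqrt d\,2^{-\ell}$ at level $\ell$. Split $Q$ if $E(Q)>2C_02^{-k}$, where $C_0=C_0(d)\ge\sqrt d$ is fixed in Lemma 5. Split cubes again have level below $k$.

In both trees, a node of level $\ell$ satisfies
$$\|P_Q-P_{Q'}\|_Q\le C_sd^{s/2}2^{-s\ell}.\tag{5}$$
For the pruned tree, the left side is at most $2E(Q')$. For Taylor polynomials at $y$ and $y'$, expand their difference at $y$ and use $\|D^i(P_Q-P_{Q'})(y)\|\le C_s\|y-y'\|_2^{s-i}$. At the root, use the bounds on $f$ and its derivatives.

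On each leaf, $|g-P_Q|\le C_*2^{-sk}$ throughout $Q\cap\Omega$. Here and below, $C_*$ stands for $C_sd^{s/2}$ with the full tree and for $C_d$ with the pruned tree.

**Lemma 4 (Local messages).** *For either tree there are binary messages $M_k(R)$ and numbers $\operatorname{Cost}_k(R)$ with the following properties, whenever $h\ge\max\{d,k,\operatorname{depth}R\}$.*

*(a) The length of $M_k(R)$ is at most $\operatorname{Cost}_k(R)+(h+2)^{C_s}$.*

*(b) $\operatorname{Cost}_k(R)\le(2d)^{C_s}2^{kd}|R|$. The costs of disjoint sub-boxes of $R$ sum to at most $\operatorname{Cost}_k(R)$.*

*(c) There are a positive integer $\eta$ and a polynomial-time algorithm, both depending only on $s$, with this property. Given $M_k(R)$ and at least $\eta h^2$ initial address bits of $u\in R\cap\Omega$, the algorithm returns a dyadic number in $[-1,1]$ within $C_*2^{-sk}$ of $g(u)$.*

*Proof.* Set $\delta=2^{-\lceil sk\rceil}(d+1)^{-\lfloor s\rfloor}$. Define rounded polynomials from the root downward, starting from zero. Write $P_Q-\widetilde P_{Q'}$ in coordinates that map $Q$ onto the unit cube, round its coefficients to $\delta\mathbb Z$, and add the result to $\widetilde P_{Q'}$ to obtain $\widetilde P_Q$. There are at most $(d+1)^{\lfloor s\rfloor}$ monomials, so $\|\widetilde P_Q-P_Q\|_Q\le2^{-sk}$.

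Each coefficient of a polynomial of degree at most $\lfloor s\rfloor$ is bounded by $C_s$ times its supremum on the unit cube. To see this, set the variables absent from that monomial to zero and use equivalence of norms. Hence the rounded integers at $Q$, together with a flag saying whether $Q$ is split, have a self-delimiting code of length at most
$$(2d)^{C_s}\log\big(2+2^{sk}\|P_Q-P_{Q'}\|_Q\big).\tag{6}$$
By (5), this is at most $(2d)^{C_s}(k-\ell+1)$.

Let $\operatorname{Cost}_k(R)$ be the total code length of the nodes properly contained in $R$. There are at most $2^{\ell d}|R|$ of them at level $\ell$, which proves (b). The message lists $d$, $k$, $\lceil sk\rceil$ and $R$, followed by the codes of all nodes meeting $R$ in preorder. At most $k+1$ nodes contain $R$, which proves (a).

For (c), follow the address to its leaf $Q$ and sum the increments along the path. The gradient of $\widetilde P_Q$ on $Q$ is at most $(2d)^{C_s}2^{k+1}$. Therefore $\eta h$ digits per coordinate determine $\widetilde P_Q(u)$ within $2^{-sk}$ when $\eta=\eta(s)$ is large. These digits are available because $d\le h$. Evaluate in rational arithmetic, round, and clip to $[-1,1]$. □

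### A.2 Lipschitz targets across many resolutions

**Lemma 5 (Summability of pruned costs).** *For the pruned tree, every box $R$ and every integer $k_0$ satisfy*
$$\sum_{k\ge\max\{k_0,0\}}\frac{2^{-kd}\operatorname{Cost}_k(R)}{\log(k-k_0+2)}\le C_d|R|.$$

*Proof.* Let $L_Q$ be the $L^2(Q)$ projection of $g$ onto affine functions. For $Q$ of level $\ell$, put
$$\beta(Q)=2^\ell|Q|^{-1/2}\|g-L_Q\|_{L^2(Q)}.$$
Dorronsoro's estimate (Dorronsoro, 1985; see Orponen, 2018, for the dyadic form) states that, for a $2$-Lipschitz $g$ and any dyadic cube $R^*$,
$$\sum_{\text{dyadic }Q\subseteq R^*}\beta(Q)^2|Q|\le C_d|R^*|.\tag{7}$$
Take $R^*$ to be the smallest dyadic cube containing $R$, so that $|R^*|\le2^d|R|$.

*Step 1. Find a rough chain in each split cube.* By equivalence of norms on affine functions, we can choose $C_0$ so that, at level $\ell$,
$$\|g-L_Q\|_Q\le C_02^{-\ell},\qquad \|L_Q-L_{Q'}\|_Q\le C_02^{1-\ell}\beta(Q').$$
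Let $Q$ have level $k-j$, let $y\in Q$, and let $Q_i$ be the cube of level $k-i$ containing $y$. Telescoping gives
$$|g(y)-L_Q(y)|\le C_02^{-k}\Big(1+\sum_{i=1}^j2^i\beta(Q_i)\Big).$$
If $Q$ is split, the sum exceeds one for some $y$. Since $\sum_{i\ge1}2^{-i/2}<3$, Cauchy–Schwarz yields
$$1\le3\sum_{i=1}^j2^{5i/2}\beta(Q_i)^2.\tag{8}$$

*Step 2. Count split cubes.* Let $b_\ell|R^*|$ be the contribution of level $\ell$ to the sum in (7), with $b_\ell=0$ if there is none. Put
$$\tilde b_k=3\sum_{i\ge1}2^{(5/2-d)i}b_{k-i}.$$
Since $d\ge3$, we have $\sum_k\tilde b_k\le C_d$.

For $k\in\mathbb Z$, let $Z_k$ count the dyadic $Q\subseteq R^*$ with $E(Q)>2C_02^{-k}$, and set $z_k=Z_k/(2^{kd}|R^*|)$. Different cubes of one level have disjoint chains. By (8) and by volume, level $k-j$ therefore contributes at most $\min\{\tilde b_k,2^{-jd}\}$ to $z_k$. Splitting the sum over $j\ge1$ at $\log(k-k_0+2)$ gives
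$$z_k\le\tilde b_k\log(k-k_0+2)+2(k-k_0+2)^{-d}\qquad(k\ge k_0).$$
Consequently, for every integer $k_0$,
$$\sum_{k\ge k_0}\frac{z_k}{\log(k-k_0+2)}\le C_d.\tag{9}$$

*Step 3. Count bits.* A node $Q$ properly contained in $R$ has a split parent $Q'\subseteq R^*$. By (6), its code length is at most
$$C_d\log\big(2+2^{k+1}E(Q')\big)\le C_d\,\#\{t\ge0:E(Q')>2C_02^{t-k}\}.$$
Thus $\operatorname{Cost}_k(R)\le C_d\sum_{t\ge0}Z_{k-t}$, and
$$2^{-kd}\operatorname{Cost}_k(R)\le C_d|R^*|\sum_{t\ge0}2^{-td}z_{k-t}.$$
Apply (9) with $k_0-t$ in place of $k_0$, and sum over $t$. □

## B A Decoder for Every Call Sequence

A *tile* is a pair of integers $(a,m)$ with $0\le a\le m$. Its *area* is $2^m$. It is *available* for a sequence of length $T$ if strip $a$ contains at least $2^{m-a}$ calls of the window
$$\mathcal I=\{t:T/8<t\le T-T^{1/4}\}.$$

**Proposition 6 (From shares to accuracy).** *There is a normalized design $\mathcal A_*$, depending only on $s,d$ and having the sizes in Theorem 1, with the following property. Let $1\le S<\infty$, and let the shares $w_{a,m,h}\in[0,1]$, $0\le a\le m\le h$, satisfy one of these conditions:*

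*(F) $\sum_hw_{a,m,h}\le S$ for every tile;*

*(P) $s=1$, $d\ge3$, and $w_{a,m,h}\le S/\log(h-m+2)$ for all indices.*

*Then every $f\in\mathcal H^s_d$ has a fit such that, for all $\sigma$ and $h$, the inequalities*
$$H(\sigma)\le2^{h+5},\qquad\sum_{\substack{(a,m)\ \mathrm{available}\\ m\le h}}w_{a,m,h}2^m\ge2^{h-4}\tag{10}$$
*imply $\|f-\Phi^\sigma_\theta\|_\infty\le C_*(2^h/S)^{-s/d}$. Here $C_*=C_sd^{s/2}$ under (F) and $C_*=C_d$ under (P). All outputs lie in $[-1,1]$.*

We use the full tree under (F) and the pruned tree under (P). We first write the tapes, then build the modules, and finally check the error.

### B.1 Packets, records and tapes

The following is done separately for each shift. By Lemma 4(a), choose an integer $\gamma=\gamma(s)\ge2$ such that, for $h\ge\max\{d,k,\operatorname{depth}R\}$,
$$\operatorname{length}M_k(R)+h+h(h+1)^2\le\operatorname{Cost}_k(R)+(h+2)^{\gamma-2}.\tag{11}$$
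Define
$$\kappa(h)=\lceil\gamma\log(h+2\gamma)\rceil,\qquad\pi(h)=h-\kappa(h),\qquad k(h)=\Big\lfloor\frac{h-\log S}d\Big\rfloor-c.$$
The increments of $\pi$ are zero or one. The positive integer $c$ is chosen last and does not affect the design. It depends only on $s$ under (F), and only on $d$ under (P).

Call $h$ a *grade* if $k(h)\ge0$. Every grade satisfies $h\ge cd$, so enlarging $c$ makes all grades large. A *patch* of grade $h$ is a box of depth $\pi(h)$. A tile is *proper* if $a\le\pi(m)$.

**Packets.** For a patch $R$ of grade $h$, cut $M_{k(h)}(R)$ into $K$ blocks of $h$ bits, padding the last. Regard them as the coefficients of a polynomial modulo a prime $\mathfrak p\in(2^h,2^{h+1})$. Assign to each proper tile with $m\le h$ exactly
$$\big\lfloor32\,w_{a,m,h}\,2^{m-h}\big(K+(h+1)^2\big)\big\rfloor\tag{12}$$
evaluations of this polynomial, never reusing an evaluation point. There are at most $(h+1)^2$ such tiles, and $K\le(h+2)^{C_s}$ by Lemma 4. So there are enough points when $c$ is large.

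A *packet* lists $h,R,K,\mathfrak p$, one point and its value, and ends with a delimiter. It has $O(h)$ symbols. Any $K$ distinct packets of one message recover it by interpolation, as in a Reed–Solomon code.

**Records.** Let $(a,m)$ be proper and let $R_0$ have depth $\pi(m)$. The *record* of $(a,m)$ at $R_0$ lists all packets assigned to this tile whose patches lie in $R_0$.

**Lemma 7 (Record length).** *For large $c$, every record has $O(2^{\kappa(m)})$ symbols, with an absolute constant.*

*Proof.* The box $R_0$ contains $2^{\pi(h)-\pi(m)}$ patches of grade $h\ge m$. By (11), (12) and Lemma 4(b), the length is at most an absolute constant times
$$\sum_hw_{a,m,h}2^{m-h}\operatorname{Cost}_{k(h)}(R_0)+2^{\kappa(m)}\sum_h2^{-\kappa(h)}(h+2)^{\gamma-2},$$
where both sums run over grades $h\ge m$. The second term is at most $2^{\kappa(m)}$. Since $2^{-h}\le S^{-1}2^{-cd}2^{-k(h)d}$, the first is at most
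$$2^{m-cd}\sum_h\frac{w_{a,m,h}}S\,2^{-k(h)d}\operatorname{Cost}_{k(h)}(R_0).$$
Under (F), this last sum is at most $(2d)^{C_s}|R_0|$ by Lemma 4(b). Under (P), each resolution arises from at most $d$ grades, and $0\le k(h)-k(m)\le h-m$. Lemma 5 with $k_0=k(m)$ then bounds the sum by $C_d|R_0|$. In either case, a large $c$ with the permitted dependence makes the first term at most $2^m|R_0|=2^{\kappa(m)}$. □

**Tapes.** Put $\bar a=\max\{a-3,0\}$. For each word $\zeta$ of length $\bar a$, the infinite tape $\Theta_{a,\zeta}$ has one section for each proper tile $(a,m)$, in increasing order of $m$. The section is the bracketed binary tree of the words of length $\pi(m)$ that extend $\zeta$. Each leaf carries its record, and absent branches are marked empty.

By Lemma 7, section $m$ has $O(a+2^{\pi(m)-\bar a}2^{\kappa(m)})=O(2^{m-a})$ symbols. Here we used $a\le m\le2^{\kappa(m)}\le2^{m-a}$. Summing a geometric series,
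$$\text{section }m\text{ ends within the first }O(2^{m-a})\text{ symbols of the tape.}\tag{13}$$
All symbols are written in a fixed binary code.

### B.2 Constant-depth modules

**Stacks.** Let $\operatorname{clip}(y)=\rho(y)-\rho(y-1)$. Store a finite or infinite binary word as $y=\sum_i(2b_i+1)4^{-i}\in[0,1]$. Then $\operatorname{clip}(4y)$ tests nonemptiness, and $b=\operatorname{clip}(4y-2)$ is the first bit. Popping and pushing are $y\mapsto4y-2b-1$ and $y\mapsto(y+2b+1)/4$. Copying a whole word takes one step.

A finite control is stored as a one-hot vector. Conjunction of bits is $\rho(b+b'-1)$. One-hot bits $b_i$ select among values $y_i\in[0,1]$ through $\sum_i\rho(y_i+b_i-1)$. Thus one step of a fixed machine with finitely many stacks is a fixed ReLU network. Such a machine can run any polynomial-time algorithm in polynomial time.

We clip all candidate values and all state coordinates at every step, so the design is normalized. The network consists of a clock and $\mu$ separate *copies*, one per shift. Each copy contains the units described below. A unit writes only to its own coordinates. Restarts and transfers between units are selections controlled by the clock. A restart is therefore exact even if the unit previously held invalid data.

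**Clock.** One register holds $2^{-n}$, where $n$ modules have been seen. In $G_j$, the bit $\operatorname{clip}(2^j\cdot2^{-n}-1)$ equals one on a first visit and zero otherwise. On a first visit the register is halved.

*Epoch $e$* consists of the calls $8^e\le t<8^{e+1}$. *Group $a$* consists of the modules $2^{a-1}<j\le2^a$, and it *ends* on the first visit to $G_{2^a}$. To detect epoch starts, the clock keeps $7t$ in unary and copies it into a countdown at each start. It detects group ends in the same way from $n$, counting only first visits. The clock reads neither $x$ nor $\theta$, so it is always exact.

**Converter.** During epoch $e-1$, this unit computes the first $L_e=\eta(6e+17)^2$ address bits of $u=u^\iota(x)$. They occupy the copy's *address register* throughout epoch $e$. That register is empty in epoch zero. Missing address bits are read as zero.

Call the copy *good for epoch $e\ge1$* if
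$$\operatorname{dist}(2^{L_e}u_i,\mathbb Z)\ge1/(2\mu)\quad\text{for all }i.$$
All copies count as good for epoch zero. Since $\mu$ is odd, the residues of $2^{L_e}u_i^\iota$ modulo one are spaced by $1/\mu$ as $\iota$ varies. So at most $d$ copies fail to be good for any given epoch.

For a good copy and $\ell\le L_e$, the fractional part $y$ of $2^{\ell-1}u_i$ satisfies $|y-\frac12|\ge2^{-L_e}/(2\mu)$. Apply $y'\mapsto\operatorname{clip}(2y'-\frac12)$ to a copy of $y$ a total of $L_e$ times, and then apply $y'\mapsto\operatorname{clip}(\frac12+\mu(y'-\frac12))$. The result is exactly the $\ell$th digit $b$, and $2y-b$ is the next fractional part.

Computing each address bit afresh and reversing the resulting stack takes $O(L_e^3)$ steps. The instructions do not depend on the data. The clock issues them to all copies, using a cyclic one-hot pointer to select a coordinate of the stored input.

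**Selector.** Each module has one fitted bias per copy, which stores a tape. Number the modules within group $a$ by $1,2,\dots$. If this local index has a binary expansion beginning with $1\zeta$, where $\zeta$ has length $\bar a$, the bias stores $\Theta_{a,\zeta}$. Otherwise it stores the empty word.

The selector starts at time zero and is restarted whenever a group ends, with a private copy $\xi_1\xi_2\cdots$ of the address register. It acts only on first visits and keeps the local index $i$ in unary. It loads the bias of the first module in the group. After any load it pops an address bit $b$ and waits $i+b$ first visits before loading again. The loads thus occur at the indices with binary expansions $1,\ 1\xi_1,\ 1\xi_1\xi_2,\dots$. The last load in group $a$ uses at least $\bar a$ address bits. When the group ends, its value is transferred to the copy's *tape register*.

For $a\le3$, no address bit affects this value. For $a\ge4$, the selector starts in an epoch $e\ge1$ with $2^{a-1}<8^{e+1}$, so $L_e\ge a$. Hence, if the copy is good for the epoch in which this selector started, the tape register holds $\Theta_{a,\zeta}$ throughout strip $a$, where $\zeta$ is the true address prefix.

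**Workers.** Each copy has two workers, restarted alternately at epoch starts. A worker takes a private copy of the address register and lives for two epochs. During its second epoch it supplies the copy's output. It runs a reader and a decoder concurrently.

The *reader* copies the tape register when the worker starts and whenever a group ends, and scans that tape from the beginning. In each section it follows the address and appends the record it reaches to a log. It skips other subtrees with a unary bracket counter. This costs $O(1)$ steps per tape symbol.

The *decoder* works in rounds. It copies the log and discards repeated or unfinished packets. It considers the messages that have $K$ distinct packets, whose patch is a prefix of its address, and whose grade $h$ has $\eta h^2$ at most the address length. It interpolates the one of largest grade and applies Lemma 4(c). If there is none, its result is zero. A result $v$ is converted to the real number $(1+v)/2$ by steps $y\mapsto(y+b)/2$. This number replaces the worker's output at the end of the round.

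**One call.** In order, a module updates the clock, the address registers, the selectors and the tape registers, and performs any restarts due. It then runs $\nu$ steps of every converter, reader and decoder, and refreshes each copy's output. Choose $\nu=\nu(s)$ so large that every conversion finishes within its epoch and, by (13), section $m$ is read within $2^{m-a}$ calls.

Each copy has size $O_s(1)$. The stored input and the pointer have size $O(d)$. The module therefore has width $O_s(d)$ and depth $O_s(1)$, and initialization is affine in $x$. The readout takes the median of the $\mu$ outputs and rescales it to $[-1,1]$. A sorting network does this with $O(d^2\log^2(d+1))$ parameters (Anonymous, 2026, Appendix B.2.2).

### B.3 Correctness

*Proof of Proposition 6.* Assume (10). If $k(h)<0$, then $(2^h/S)^{s/d}\le2^{sc}$ and the trivial error bound $2$ suffices. So let $h$ be a grade, and let $8^e\le T<8^{e+1}$.

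The available tiles have total area at most $2W\le2T^2$. Hence $2^h\le32T^2$ and $h\le6e+11$. By enlarging $c$ we may assume that $T$ exceeds any given constant depending on $s$. In particular, $e\ge2$.

*Step 1. Most copies run exactly.* Fix $x$. The output worker started at call $8^{e-1}\le T/8$, which lies in some strip $a_0$. It uses the address of epoch $e-1$ and tapes of groups $a\ge a_0$. Selectors of groups $a\ge a_0+2$ started in epoch $e-1$ or $e$. Including the selectors of groups $a_0$ and $a_0+1$, at most four epochs are involved. At least $4d+1$ of the $8d+1$ copies are good for all of them. Fix such a copy.

*Step 2. Enough packets arrive.* By (1) and (10), an available tile has $2^a\le J\le2^{h/2+4}$. If it is not proper and $m\le h$, then $m<a+\kappa(h)$. For large grades, all such tiles have total area at most
$$(h+1)^22^{h/2+4+\kappa(h)}\le2^{h-5}.$$
Proper available tiles therefore contribute at least $2^{h-5}$ to (10).

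The worker's address has length $L_{e-1}\ge\eta h^2$. By time $T-T^{1/4}$, the reader has logged the record on this address for every proper available tile with $m\le h$. Since $\pi(m)\le\pi(h)$, each record includes that tile's packets for the grade-$h$ patch containing $u^\iota(x)$. By (12), the number of these packets is at least
$$32\cdot2^{-5}\big(K+(h+1)^2\big)-(h+1)^2=K.$$

*Step 3. The packets are decoded in time.* The reader has scanned at most $\nu T$ symbols on each of at most $1+\log T$ tapes. Section $m$ has at least $2^{\pi(m)-a}$ symbols, and the first section has $\pi(m)=a$. So every section entered has $\pi(m)\le a+1+\log(\nu T)$, and hence $m=O_s(\log T)$.

By Lemma 7, the log has length at most $(\log T)^{C_s}$. Each decoding round so far has therefore lasted at most $(\log T)^{C_s}$ calls. For large $T$, the last completed round began after time $T-T^{1/4}$.

That round decoded a message of some grade $h'\ge h$. Every complete packet in the log is genuine, so its error is at most
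$$C_*2^{-sk(h')}\le C_*2^{s(c+1)}(2^h/S)^{-s/d}.$$
A strict majority of the copies satisfy this bound, and so does their median. □

## C Choosing the Shares

### C.1 The available tiles

Suppose a set $\mathcal E$ of calls has $n_t\ge j$ throughout. Let $V^{\mathcal E}$ be the profile restricted to $\mathcal E$. Then
$$j\,\#\mathcal E\le j\sum_{a\ge\lfloor\log j\rfloor}2^{-a}V^{\mathcal E}_a\le4\|V^{\mathcal E}\|_\infty.\tag{14}$$
This gives $H\le4\|V\|_\infty$. The rectangle starting at the first call of strip $a$ gives $V_a\le2H$.

Let $B_a$ be the area of the largest available tile in strip $a$, or zero if there is none.

**Lemma 8 (The window loses only a constant).** *If $H\ge2^{16}$, then $H\le32\|B\|_\infty$, and $\|V\|\le68\|B\|$ for every symmetric norm.*

*Proof.* Write $V'=V^{\mathcal I}$. Rounding the height and width of a strip down to powers of two gives $B_a\ge V'_a/4$.

Calls $t\le T/8$ contribute at most $H$ to $W$. By (1), calls $t>T-T^{1/4}$ contribute at most $2T^{1/4}J\le4H^{3/4}\le H/4$. Thus $\|V-V'\|_1\le2H$.

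At least seven eighths of a rectangle attaining $H$ lies after time $T/8$. Its part in $\mathcal I$ therefore has area at least $H/2$. By (14), $\|V'\|_\infty\ge H/8$, which proves the first claim. Finally,
$$\|V\|\le\|V'\|+2H\le17\|V'\|\le68\|B\|.\qquad\square$$

When $H<2^{16}$, the quantities $H$, $W$ and $\|V\|$ are bounded by (1). All our upper bounds then follow from the trivial error bound $2$. We assume $H\ge2^{16}$ in the rest of this appendix.

### C.2 Proof of Theorem 1

Let $W_t$ be the area of the first $t$ calls of $\sigma^*$. For $h\ge8$, define the disjoint time intervals
$$\mathcal T_h=\{t:2^{h-1}<W_t\le2^h\}.$$
By (1), the first call with $W_t>2^h$ has $n_t\le1+2^{(h+1)/2}\le2^{h-2}$. So the area $\sum_{t\in\mathcal T_h}n_t$ lies between $2^{h-2}$ and $2^h$.

Whenever strip $a$ of $\sigma^*$ meets $\mathcal T_h$ in $\Delta\ge1$ calls, set $w_{a,m,h}=1$ for $m=a+\lfloor\log\Delta\rfloor\le h$. This tile has at least a quarter of the area of the intersection. The tiles chosen for $h$ thus have total area at least $2^{h-4}$. Also set $w_{a,m,m}=1$ for every tile. All other shares are zero.

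Fix a tile $(a,m)$. At most two intervals $\mathcal T_h$ meet strip $a$ without lying inside it. If $\mathcal T_h$ lies inside the strip and chooses this tile, then $m\le h\le m+4$. Hence (F) holds with $S=7$. Take the fit supplied by Proposition 6.

For an arbitrary $\sigma$, put $2^h=\|B\|_\infty$. Lemma 8 and the share $w_{a,h,h}=1$ give (10). Since $2^h\ge H/32$, this proves (2).

For the prefix of $\sigma^*$ of length $T$, choose $h$ with $2^{h+1}<W_T\le2^{h+2}$. Let $t\in\mathcal T_h$. Since $W_t/t$ is nondecreasing, $t/T\ge W_t/W_T>1/8$. Also $(T-t)n_T\ge W_T-W_t\ge W_T/2$, so (1) gives
$$T-t\ge\sqrt{W_T/8}\ge T^{1/4}.$$
Thus $\mathcal T_h\subseteq\mathcal I$, and all tiles chosen for $h$ are available. As $H\le2^{h+2}$, condition (10) holds and (3) follows. □

### C.3 Upper bounds in Theorem 2

Let $w_{a,m,h}=v_{h-m}$, where $v_l=1$ for $l<8$ and $v_l=\omega_{\lfloor l/2\rfloor}$ for $l\ge8$. Then
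$$\sum_lv_l\le10S_1,\qquad v_l\log(l+2)\le4S_2.$$
When the relevant quantity is finite, Proposition 6 applies under (F) with $S=10S_1$, or under (P) with $S=4S_2$.

Given $\sigma$, choose $h$ with $2^{h-1}<\|B\|\le2^h$. Let $N_l$ count the strips with $B_a=2^{h-l}$. The triangle inequality gives $\|\mathbf 1_n\|\le n$ and
$$\|\mathbf 1_n\|\le\lceil n2^{-i}\rceil2^i\omega_i\le n\omega_i+2^i.$$
Use the first bound for $l<8$, and the second with $i=\lfloor l/2\rfloor$ for $l\ge8$. This yields
$$2^{h-1}<\sum_{l\ge0}2^{h-l}\|\mathbf 1_{N_l}\|\le\sum_{l\ge0}2^{h-l}N_lv_l+2^h\sum_{l\ge8}2^{-l/2}.$$
The last sum is below $1/4$. So the weighted area in (10) is at least $2^{h-2}$. Lemma 8 gives $H\le2^{h+5}$ and $2^h\ge\|V\|/68$. The error is therefore at most $C_*(\|V\|/(68S))^{-s/d}$, which proves both upper bounds. □

## D Lower Bounds for a Single Fit

Fix a normalized design. Let $\Lambda\ge2$ bound the Lipschitz constant of $G_1$ on the state cube, in the maximum norm and for all parameter values. Write $\operatorname{Ent}$ for Shannon entropy.

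### D.1 An entropy inequality for call sequences

**Lemma 9 (Competing resolutions).** *Fix $I\ge0$ and put $J=2^{2^I-1}$. Suppose every target has a fit satisfying (4) on all sequences with at most $J$ modules. For a sufficiently large multiple $N$ of $J$, put*
$$\varepsilon_i=(N2^i\omega_i/\Gamma)^{-s/d}.$$
*Let $f$ be a random target in $\mathcal H^s_d$ with finitely many values. Let $Y_0,\dots,Y_I$ be functions of $f$ such that any two possible targets within uniform distance $3\varepsilon_i$ have the same $Y_i$. Then*
$$\sum_{i=0}^I2^{-i}\operatorname{Ent}(Y_i)\le24\,qN\log\Lambda.$$

*Proof. Step 1. Quantize the parameters.* Choose one fit for each target, and set $\lambda=\lceil2\log\Lambda\rceil+1\le4\log\Lambda$. For $0\le a<2^I$, divide $[0,1]$ into $2^{\lambda N/2^a}$ equal intervals. Let $X_a$ record which interval contains each fitted coefficient of $A_{\rm in},R_{\rm out},G_1,\dots,G_{2^a}$. Then
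$$\operatorname{Ent}(X_a)\le q(2^a+2)\lambda N/2^a\le3q\lambda N.$$

*Step 2. Choose the sequences.* Let $U\subseteq\{0,\dots,2^I-1\}$ have $2^i$ elements. The sequence $\sigma_U$ visits $G_1,\dots,G_{2^{\max U}}$ in order. For each $a\in U$, it inserts $N/2^a$ calls to $G_1$ just after the first visit to $G_{2^a}$. Then $V_a\ge N$ for $a\in U$, so the error on $\sigma_U$ is at most $\varepsilon_i$.

Consider two fits with the same $X_U=(X_a)_{a\in U}$. Each component is continuous and piecewise polynomial in its input and parameters, and is jointly Lipschitz on their compact domain. Let $M\ge1$ be a common such constant for the first $J$ modules and the two end maps. It does not depend on $N$.

Pass from one fit to the other by changing one evaluation at a time. For module $j$, let $a$ be the least element of $U$ with $2^a\ge j$. For the end maps take $a=\min U$. The parameters of this component change by at most $2^{-\lambda N/2^a}$. Its evaluation is followed by at most $2N/2^a$ inserted calls and at most $J+1$ other evaluations. The output therefore changes by at most
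$$M^{J+2}\Lambda^{2N/2^a}2^{-\lambda N/2^a}\le M^{J+2}2^{-N/J}.$$
There are at most $2N+J+2$ evaluations. For large $N$, the total change is at most $\varepsilon_I\le\varepsilon_i$. The two targets are then within $3\varepsilon_i$. So $X_U$ determines $Y_i$.

*Step 3. Add the demands.* Since $\varepsilon_i$ is nonincreasing, we may replace $Y_i$ by $(Y_0,\dots,Y_i)$. Let $Y_{-1}$ be constant. Partition $\{0,\dots,2^I-1\}$ into consecutive blocks $U$ of length $2^i$, and let $b_i$ be the average of $2^{-i}\operatorname{Ent}(X_U\mid Y_{i-1})$ over these blocks. Put $b_{I+1}=0$. By Step 2,
$$\operatorname{Ent}(X_U\mid Y_{i-1})=\operatorname{Ent}(Y_i\mid Y_{i-1})+\operatorname{Ent}(X_U\mid Y_i).$$
Subadditivity over pairs of adjacent blocks now gives
$$b_i\ge2^{-i}\operatorname{Ent}(Y_i\mid Y_{i-1})+b_{i+1}.$$
Summing and using the chain rule,
$$\sum_i2^{-i}\operatorname{Ent}(Y_i)\le2\sum_i2^{-i}\operatorname{Ent}(Y_i\mid Y_{i-1})\le2b_0\le6q\lambda N.\qquad\square$$

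### D.2 Lower bounds in Theorem 2

Fix a smooth bump $\psi$ supported in the open unit cube and equal to one at its center. Let $\psi_Q$ be its rescaling to a dyadic cube $Q$ of level $\ell(Q)$. For a finite family $\mathcal C$ of dyadic cubes, put
$$f_{\mathcal C}=\alpha\sum_{Q\in\mathcal C}2^{-s\ell(Q)}\psi_Q.$$
For small $\alpha=\alpha(s,d)>0$, this function belongs to $\mathcal H^s_d$ in two situations.

- The cubes are disjoint. Then at most two bumps contribute at any pair of points.
- The smoothness is nonintegral. Then derivatives up to order $r$ are bounded by geometric series. Since $0<s-r<1$, increments of $D^rf_{\mathcal C}$ are bounded by
$$C_{s,d}\,\alpha\sum_{\ell\ge0}2^{-(s-r)\ell}\min\{1,2^\ell\|x-y\|_2\}\le C_{s,d}\,\alpha\|x-y\|_2^{s-r}.$$

If two families first differ at level $\ell$, their functions differ by $\alpha2^{-s\ell}$ at the center of a differing cube. Indeed, all finer bumps vanish there.

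**Nonintegral smoothness.** Fix $I$ and take $N$ large. Let $\ell_i\ge0$ be the largest integer with $\alpha2^{-s\ell_i}>3\varepsilon_i$. Include each cube of level at most $\ell_I$ independently with probability $1/2$. Let $Y_i$ record the choices up to level $\ell_i$. Lemma 9 applies, and
$$\operatorname{Ent}(Y_i)\ge2^{d\ell_i}\ge c_{s,d}N2^i\omega_i/\Gamma.$$
It follows that
$$\Gamma\ge\frac{c_{s,d}}{q\log\Lambda}\sum_{i=0}^I\omega_i.\tag{15}$$
Letting $I\to\infty$ proves part 2.

**Arbitrary smoothness.** Let $M\ge2$ be a power of two, put $I=Md$, and take $N$ large. Let $\ell_0$ be the largest integer with
$$\alpha2^{-s\ell_0}>3(N\omega_I/\Gamma)^{-s/d}.$$
For $v=1,\dots,M$ in turn, write $n=2^{(\ell_0+v)d}$. Choose $n/(2M)$ cubes of level $\ell_0+v$ uniformly among those disjoint from all earlier choices. This number is an integer for large $N$. At least $n/2$ cubes are eligible, so the conditional entropy of the choice is at least
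$$\log\binom{n/2}{n/(2M)}\ge\frac n{2M}\log M.$$
Let $Y_{vd}$ record the first $v$ choices, and let the other $Y_i$ be constant. Since $\omega_{vd}\ge\omega_I$, we have $\alpha2^{-s(\ell_0+v)}>3\varepsilon_{vd}$. Lemma 9 gives
$$24\,qN\log\Lambda\ge\tfrac12\,2^{\ell_0d}\log M\ge c_{s,d}\frac{N\omega_I}\Gamma\log M.$$
For $i\ge2d$, take the largest power of two $M$ with $Md\le i$. Then $\omega_{Md}\ge\omega_i$ and $\log M\ge c_d\log(i+2)$, so
$$\Gamma\ge\frac{c_{s,d}}{q\log\Lambda}\,\omega_i\log(i+2).\tag{16}$$
This used only sequences with at most $2^{2^i-1}$ modules. Indices $i<2d$ are covered by the case $i=2d$, because $\omega_{2d}\ge2^{-2d}$. Taking the supremum completes the proof of Theorem 2. □

### D.3 Proof of Corollary 3

A sequence with at most $J$ modules has at most $K=1+\lfloor\log J\rfloor$ nonempty strips. On such sequences, $W$ equals the symmetric norm that sums the $K$ largest absolute entries of $V$. For this norm $\omega_i=\min\{1,K2^{-i}\}$, so $S_1=O(\log K)$ and $S_2=O(\log\log K)$. Theorem 2 gives the upper bounds.

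For the lower bounds use the $\ell^1$ norm, for which $\omega_i=1$. Apply (15) or (16) with index $\lfloor\log\log J\rfloor$. All sequences involved use at most $J$ modules, and the resulting bounds have orders $\log\log J$ and $\log\log\log J$, respectively. □
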